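# The critical number of strata for adaptive wavelet density estimation from associated size-biased samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Doosti and Dewan (2010) studied linear wavelet density estimators for independent size-biased strata with association inside each stratum. The best resolution level depends on that association, which is unknown. We find the exact order of the price that any estimator must pay, in squared $L_p$-loss with $2\le p<\infty$, against an oracle choice of the level. We consider a bounded density on $[0,1]$, piecewise polynomial wavelets, and $M$ strata of size about $n$, with $M$ between two positive powers of $n$. The biasing functions are known, Lipschitz, and bounded above and below. The price is logarithmic above a critical number of strata and polynomial below it. For $p=2$ this number is, up to logarithms, $n$ under arbitrary dependence, $\sqrt n$ under negative association, and $n^{\min(1,2-a)}$ under positive association with covariances $O(k^{-a})$, $0<a<2$. Above it, one fully data-driven estimator attains the optimal order in all three cases.

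*Key words and phrases:* Negative and positive association, stratified size-biased sample, wavelets, oracle inequality, self-normalized sums, Rosenthal's inequality.

## 1 Introduction

Wavelet estimators of a density are well understood for independent observations; see Härdle *et al.* (1998). Ramirez and Vidakovic (2010) constructed them for stratified size-biased samples. Doosti and Dewan (2010), Chesneau *et al.* (2012) and Liu and Xu (2014) allowed the observations of a stratum to be associated, in one or both of the following senses.

**Definition 1.1** *Random variables $Y_1,\dots,Y_n$ are negatively associated (NA) if $Cov\{h_1(Y_i,i\in I),h_2(Y_i,i\in I')\}\le0$ for all disjoint $I,I'$ and all bounded, coordinatewise nondecreasing $h_1,h_2$.*

**Definition 1.2** *They are positively associated (PA) if $Cov\{h_1(Y_1,\dots,Y_n),h_2(Y_1,\dots,Y_n)\}\ge0$ for all such $h_1,h_2$.*

Nondecreasing functions of independent variables are PA (Esary *et al.* (1967)). NA is preserved under independent unions and under nondecreasing functions of disjoint blocks (Joag-Dev and Proschan (1983)).

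The risk bounds of Doosti and Dewan (2010) concern a resolution level fixed in advance. To use the estimator one must choose the level without knowing the smoothness or the dependence. A bump in the data may belong to the density, or it may have been produced by the dependence. Independent strata can tell these apart, since only the first kind of bump recurs. We ask how many strata this takes.

Suppose there are $M$ strata of size about $n$ and $N$ observations in all, and put $L=\log N$. Assume that $M$ lies between two positive powers of $n$, that the density is bounded, and that the biasing functions are Lipschitz and bounded above and below. We prove that the best achievable worst-case ratio between the risk of an estimator and the oracle risk (2.5) has exact order
$$L\{1+D\,(L/M)^{2/p}\},\qquad 2\le p<\infty .$$
Here $D=n$ for arbitrary dependence and $D=\sqrt{nL}$ for NA. For PA with covariances $O(k^{-a})$, $0<a<2$, we have $D=n\min\{1,M/(Ln^a)\}^{(p+2)/(4p)}$. Thus, for $L_2$-loss, about $N^{1/3}$ strata are necessary and sufficient under NA, and about $N^{1/2}$ under arbitrary dependence.

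Among related results, Gannaz and Wintenberger (2010) adapt to smoothness under weak dependence, with a threshold that involves the dependence coefficients. Lerasle (2011) obtains data-driven $L_2$ oracle inequalities by resampling blocks, under $\beta$- or $\tau$-mixing conditions that association does not imply. Shimizu (2024) studies bandwidth choice for clustered data with smooth joint densities and restricted cluster sizes. Kojevnikov and Song (2023) prove impossibility results for means and long-run variances when there are large clusters. We know of no earlier result that determines the cost of choosing the amount of smoothing as a function of the number of strata.

Section 2 describes the model and the estimators and proves four lemmas. Section 3 gives the upper bound, the matching lower bound and their consequences.

## 2 Preliminaries

Fix $2\le p<\infty$, $B\ge2$, $0<a<2$ and an integer $r\ge0$. Positive constants $c,C,c_1,\dots$, and those implied by $\asymp$, depend only on these four numbers. Except in Lemmas 2.1–2.3, $n$ is assumed to exceed such a constant.

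**Definition 2.1** *A stratified size-biased sample consists of independent vectors $(Y_{m1},\dots,Y_{mn_m})$, $1\le m\le M$, in which each $Y_{mi}$ has density $g_mf/\mu_m$ on $[0,1]$. The functions $g_m$ are known. The density $f$ and the constants $\mu_m=\int g_mf$ are unknown.*

We assume throughout that
$$f\le B,\quad B^{-1}\le g_m\le B,\quad \mathrm{Lip}(g_m)\le B,\quad n\le n_m\le Bn,\quad n^{1/B}\le M\le n^B. \tag{2.1}$$
Put $N=\sum n_m$ and $L=\log N$, so that $L\asymp\log n\asymp\log M$. For given $(n_m,g_m)$ we consider three classes of joint laws:

- $\mathcal D_{\rm all}$, with no restriction inside the strata;
- $\mathcal D_{\rm NA}$, where every stratum is NA;
- $\mathcal D_{\rm PA}$, where every stratum is PA and $Cov(Y_{mi},Y_{mj})\le B|i-j|^{-a}$ for $i\ne j$.

Each class contains the laws under which all observations are independent.

Let $V_0$ be the space of constants. For $J\ge1$, let $V_J$ consist of the functions that are polynomials of degree at most $r$ on each dyadic interval of length $2^{-J}$. These are the Haar spaces if $r=0$, and the multiwavelet spaces of Alpert (1993) in general. Write $P_J$ for the orthogonal projection on $V_J$. Its kernel is $K_J(x,y)=\sum_k\phi_{J,k}(x)\phi_{J,k}(y)$, where the $\phi_{J,k}$ are the orthonormal Legendre polynomials of the dyadic intervals. Only levels with $2^J\le N$ are used.

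For $q=1,2$, let $v_q(h)=\sup(\sum_i|h(y_i)-h(y_{i-1})|^q)^{1/q}$, the supremum being over finite increasing sequences in $[0,1]$. We have
$$\begin{gathered}\|K_J(x,\cdot)\|_1\le C,\qquad \|K_J(x,\cdot)\|_\infty+v_1(K_J(x,\cdot))\le C2^J,\\ \|u\|_\infty+v_2(u)\le C2^{J/2}\|u\|_2\quad(u\in V_J).\end{gathered}\tag{2.2}$$
The last bound holds because each increment of $u$ involves at most $2r+2$ basis functions, and $v_1(\phi_{J,k})\le C2^{J/2}$. The first shows that the $P_J$ are uniformly bounded on $L_p$.

We use the following pooled linear estimator, which does not require the $\mu_m$:
$$\hat f_J=\frac1W\sum_mZ_{mJ},\qquad Z_{mJ}=\sum_i\frac{K_J(\cdot,Y_{mi})}{g_m(Y_{mi})},\qquad W_m=\sum_i\frac1{g_m(Y_{mi})},\qquad W=\sum_mW_m .$$
Always $W_m\asymp n$, $W\asymp N$ and $\hat f_0\equiv1$. The functions $\xi_{mJ}=Z_{mJ}-W_mP_Jf$ are independent and centred, and
$$\hat f_J-P_Jf=W^{-1}\sum_m\xi_{mJ}. \tag{2.3}$$

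Rosenthal's inequality states that $\mathbf E|\sum X_i|^s\le C_s\{\sum\mathbf E|X_i|^s+(\sum\mathbf EX_i^2)^{s/2}\}$ for independent centred $X_i$ and $s\ge2$. Applied pointwise, it gives
$$\mathbf E\|\hat f_J-P_Jf\|_p^2\le C2^J/N\quad\text{for independent observations.} \tag{2.4}$$

**Definition 2.2** *The oracle risk of a law $\mathbf P$ and the price of adaptation over a class $\mathcal D$ are*
$$\rho(\mathbf P)=\min_J\Big\{\mathbf E\|\hat f_J-f\|_p^2+\frac{2^J}N\Big\},\qquad \Pi(\mathcal D)=\inf_{\tilde f}\sup_{\mathbf P\in\mathcal D}\frac{\mathbf E\|\tilde f-f\|_p^2}{\rho(\mathbf P)}, \tag{2.5}$$
*where the infimum is over all estimators.*

The oracle knows the whole joint law. In view of (2.4), the term $2^J/N$ denies it any credit for dependence more favourable than independence.

The first lemma says that the strata reveal the size of their own noise, apart from the contribution of events too rare to be seen. Symmetrization is a classical tool for self-normalized sums; see Giné *et al.* (1997).

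**Lemma 2.1** *Let $\xi_1,\dots,\xi_M$ be independent, centred, bounded random elements of $V_J$, and let $t\ge p/2$. Put*
$$S=\Big\|\Big(\sum\xi_m^2\Big)^{1/2}\Big\|_p,\qquad \beta=\sup\Big\|\sum\mathbf E(\vartheta_m\xi_m)\Big\|_p,$$
*the supremum being over random variables $0\le\vartheta_m\le1$ with $\sum\mathbf E\vartheta_m\le4t$. Then for every $s>0$,*
$$\mathbf P\Big(S\le s,\ \Big\|\sum\xi_m\Big\|_p>11\sqrt t\,s+\beta\Big)\le e^{-t}.$$

**Proof:** Call this event $A$ and suppose that $\mathbf P(A)>e^{-t}$. Put $X=\sum\xi_m$ and $\ell_m=\mathbf P(A\mid\xi_m)/\mathbf P(A)$. Relative entropy with respect to a product measure is superadditive, so
$$\sum\mathbf E(\sqrt{\ell_m}-1)^2\le\sum\mathbf E\,\ell_m\log\ell_m\le-\log\mathbf P(A)\le t .$$
We have $\mathbf E(X\mid A)=\sum\mathbf E(\ell_m-1)\xi_m$. Since $\sum\mathbf P(\ell_m<1/4)\le4t$, the part of this sum coming from the events $\{\ell_m<1/4\}$ has norm at most $\beta$. On their complements, $|\ell_m-1|\le3\sqrt{\ell_m}\,|\sqrt{\ell_m}-1|$. By the Cauchy–Schwarz inequality, the remaining part is pointwise at most $3\sqrt t\,\{\mathbf E(\sum\xi_m^2\mid A)\}^{1/2}$ in absolute value. Minkowski's inequality in $L_{p/2}$ now gives
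$$\|\mathbf E(X\mid A)\|_p\le3\sqrt t\,s+\beta .$$

Let primes denote an independent copy, and put $H=\|X-X'\|_p/\|(\sum(\xi_m-\xi_m')^2)^{1/2}\|_p$, with $0/0=0$. The $\xi_m-\xi_m'$ are independent and symmetric, and $2t\ge p$. Hence the Minkowski and Khintchine inequalities give $\mathbf EH^{2t}\le(2t)^t$. As $\mathbf P(A\cap A')\ge e^{-2t}$, Hölder's inequality yields $\mathbf E(H\mid A\cap A')\le e\sqrt{2t}$. On $A\cap A'$ the denominator of $H$ is at most $2s$. By Jensen's inequality,
$$\mathbf E(\|X\|_p\mid A)\le\mathbf E(\|X-X'\|_p\mid A\cap A')+\|\mathbf E(X\mid A)\|_p\le(2\sqrt2\,e+3)\sqrt t\,s+\beta .$$
This contradicts the definition of $A$, because $2\sqrt2\,e+3<11$. □

The next lemma bounds the rare deviations of one stratum. Part (ii) uses induction over blocks, in the tradition of Birkel (1988) and Shao and Yu (1996). What matters here is that its constant depends on $h$ only through $v_2(h)$.

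**Lemma 2.2** *Let $Y_1,\dots,Y_n$ have densities on $[0,1]$ bounded by $B^3$, and put $T(h)=\sum\{h(Y_i)-\mathbf Eh(Y_i)\}$. Let $x,y>0$.*

*(i) If the $Y_i$ are NA, $q\in\{1,2\}$ and $v_q(h)\le1$, then $\mathbf P(|T(h)|>nx)\le8\exp(-cnx^{2q})$.*

*(ii) If they are PA with $Cov(Y_i,Y_j)\le B|i-j|^{-a}$, and $v_2(h)\le1$, then $\mathbf P(|T(h)|>y)\le Cn^{4-a}y^{-4}$.*

**Proof:** Extending $h$ by constants and mollifying does not increase $v_q$, and gives bounded convergence almost everywhere. So we may assume that $h$ is continuous.

*An envelope.* For $\Lambda>0$ put $h^+(x)=\max_z\{h(z)-\Lambda|x-z|\}$, a $\Lambda$-Lipschitz majorant of $h$. We claim that
$$v_2(h^+)\le v_2(h),\qquad \int_0^1(h^+-h)\le v_2(h)^2/\Lambda. \tag{2.6}$$
If $z$ is a maximizer for $x$, then $h^+(z)=h(z)$, and $h^+$ rises at rate $\Lambda$ as one moves from $x$ to $z$.

In computing $v_2(h^+)$ it suffices to use sequences whose values alternate strictly between peaks and troughs. Move each peak to its maximizer, which does not take it past a neighbouring trough. The increments of $h$ along the new sequence are at least as large as the original increments of $h^+$. This proves the first claim.

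Let $I$ be a component of $\{h^+>h\}$ and let $o_I$ be the oscillation of $h$ on its closure. For $x\in I$, the endpoint $z_0$ of $I$ between $x$ and its maximizer satisfies $h^+(x)=h(z_0)-\Lambda|x-z_0|$. Hence $h^+(x)-h(x)\le o_I-\Lambda|x-z_0|$, and $\int_I(h^+-h)\le o_I^2/\Lambda$. Summing over $I$ proves the second claim.

In particular, if $v_2(h)\le1$, then
$$T(h)\le T(h^+)+y/2\qquad\text{for }\Lambda=2B^3n/y. \tag{2.7}$$

*Proof of (i).* For monotone $h$, NA bounds the moment generating function of $T(h)$ by that of the independent case, so Hoeffding's inequality holds. The Jordan decomposition then gives the bound $4e^{-nx^2/2}$ for $q=1$. For $q=2$, use (2.7) with $y=nx$ and apply the case $q=1$ to $h^+/\Lambda$. Then repeat with $-h$.

*Proof of (ii).* Let $A_n$ be the supremum of $y^4\mathbf P(|T(h)|>y)$ over all $y$, all admissible $h$ and all admissible families of length at most $n$. Clearly $A_n\le n^4$. Fix an integer $k\ge3$ and let $n=2kl$ with $l$ an integer. The constants below do not depend on $k$.

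Choose $\Lambda$ as in (2.7) and cut the indices into consecutive blocks of length $l$. Let $U=U_1+\dots+U_k$ be the part of $T(h^+)$ coming from the odd blocks. The even blocks are treated in the same way. Let $U^*$ be a sum of independent copies of the $U_b$.

For a PA vector and functions $F,G$ with coordinatewise Lipschitz constants $F_i,G_j$, one has $|Cov(F,G)|\le\sum F_iG_jCov(Y_i,Y_j)$ (Newman (1984)). Separating one block at a time, we get
$$|\mathbf Ee^{isU}-\mathbf Ee^{isU^*}|\le Cs^2\Lambda^2n^2l^{-a}.$$
Take a smooth $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$. Fourier inversion of $\chi(4\,\cdot/y)$ gives
$$\mathbf P(|U|>y/4)\le\mathbf P(|U^*|>y/8)+Cn^4l^{-a}y^{-4}.$$

By (2.6), $\mathbf P(|U_b|>z)\le A_lz^{-4}$ for all $z>0$. It follows that $\mathbf P(|U^*|>z)\le Ck^2A_lz^{-4}$. To see this, we may assume $k^2A_l\le z^4$. Truncate each summand at $z$. The truncated variables have second moments at most $2A_l^{1/2}$ and sixth moments at most $3A_lz^2$. Their means add up to at most $\frac43kA_lz^{-3}\le z/2$ in absolute value. Rosenthal's inequality therefore bounds the probability by
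$$kA_lz^{-4}+Cz^{-6}(kA_lz^2+k^3A_l^{3/2})\le Ck^2A_lz^{-4}.$$

Combining these estimates for $h$ and $-h$ gives
$$\frac{A_n}{n^{4-a}}\le Ck^{a-2}\frac{A_l}{l^{4-a}}+Ck^a .$$
Since $a<2$, we can fix $k$ with $Ck^{a-2}\le1/2$. Then $A_n\le Cn^{4-a}$ along the powers of $2k$, and for all $n$ by monotonicity. □

For the lower bounds we need strata that usually look independent but occasionally follow another density. Mixtures of NA laws need not be NA. The next lemma shows that a very weak negative correlation in the usual component is enough to absorb a rare one.

**Lemma 2.3** *Let $\gamma_0=\gamma\in(0,1/4]$ and $\gamma_1=1/2$. Let $U$ be Bernoulli with mean $\eta$. Given $U=u$, let $G\in\mathbf R^n$ be centred normal with covariance matrix $\mathrm{Id}-\gamma_u\mathbf 1\mathbf 1^{\sf T}/n$. Let $\delta\ge0$, and let $\Psi_0,\Psi_1$ be nondecreasing functions with*
$$\Psi_0(w-\delta/\sqrt n)\le\Psi_1(w)\le\Psi_0(w+\delta/\sqrt n)\quad\text{for all }w .$$
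*If $\eta\le c\gamma e^{-82\delta^2}$, where $c$ is a small absolute constant, then $\Psi_U(G_1),\dots,\Psi_U(G_n)$ are NA.*

**Proof:** Take nonempty $I,I'$ and $h_1,h_2$ as in Definition 1.1. Put $\alpha=|I|/n$ and $S=|I|^{-1/2}\sum_{i\in I}G_i$, and define $\alpha',S'$ from $I'$. Given $U=u$, the variance of $S$ is $1-\gamma_u\alpha$, and $Cov(S,S')=-\gamma_u\sqrt{\alpha\alpha'}$.

The residual vectors $(G_i-S/\sqrt{|I|})_{i\in I}$ and $(G_i-S'/\sqrt{|I'|})_{i\in I'}$ are independent of each other and of $(U,S,S')$. Integrating them out turns the covariance in Definition 1.1 into $Cov\{k_U(S),k'_U(S')\}$. Here the $k_u$ are nondecreasing and $k_0(s-\delta\sqrt\alpha)\le k_1(s)\le k_0(s+\delta\sqrt\alpha)$, and similarly for $k_u'$. By decomposing into level sets, it suffices to treat the events $\{S>z_U\}$ and $\{S'>z'_U\}$, where $|z_0-z_1|\le\delta\sqrt\alpha$ and $|z'_0-z'_1|\le\delta\sqrt{\alpha'}$.

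Let $x_u=z_u/\sqrt{1-\gamma_u\alpha}$, and define $x_u'$ likewise. With $\Phi$ the standard normal distribution function, the covariance of the two events is
$$(1-\eta)\,\mathrm{cov}_0+\eta\,\mathrm{cov}_1+\eta(1-\eta)\{\Phi(x_1)-\Phi(x_0)\}\{\Phi(x_1')-\Phi(x_0')\}, \tag{2.8}$$
where $\mathrm{cov}_u$ is the covariance given $U=u$. Put $\omega=\min\{\sqrt\alpha,(1+|x_0|)^{-1}\}$, and define $\omega'$ likewise.

The derivative of a normal quadrant probability with respect to the correlation is the bivariate density at the corner (Plackett (1954)). Hence $\mathrm{cov}_1\le0$. For correlations in $[-\gamma\omega\omega',0]$, that density at $(x_0,x_0')$ is at least $c\,\Phi'(x_0)\Phi'(x_0')$. The correlation given $U=0$ is at most $-\gamma\omega\omega'$. Therefore
$$\mathrm{cov}_0\le-c\gamma\,\omega\Phi'(x_0)\,\omega'\Phi'(x_0').$$
So (2.8) is nonpositive once we show that
$$|\Phi(x_1)-\Phi(x_0)|\le Ce^{41\delta^2}\omega\,\Phi'(x_0). \tag{2.9}$$

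By symmetry let $x_0\ge0$. Since $(1-\gamma\alpha)/(1-\alpha/2)$ lies in $[1+\alpha/4,1+\alpha]$, we have
$$\alpha x_0/10-2\delta\sqrt\alpha\le x_1-x_0\le\alpha x_0+2\delta\sqrt\alpha .$$
If $x_1\ge x_0$, the left side of (2.9) is at most $\Phi'(x_0)\min\{\alpha x_0+2\delta\sqrt\alpha,\,C/(1+x_0)\}\le C(1+\delta)\omega\Phi'(x_0)$.

If $x_1<x_0$, then $\sqrt\alpha\,x_0\le20\delta$ and $x_0-x_1\le2\delta\sqrt\alpha$. Thus $\sqrt\alpha\le(1+20\delta)\omega$, and $\Phi'\le e^{x_0(x_0-x_1)}\Phi'(x_0)\le e^{40\delta^2}\Phi'(x_0)$ on $[x_1,x_0]$. Again (2.9) follows. □

**Lemma 2.4** *There are constants $c_1,C_1$ with the following property. Let $\mathcal D$ be one of the three classes and let $0<\epsilon\le1/4$. Let $\Gamma\le0$ be a Lipschitz function vanishing outside $[1/4,3/4]$, with $-1/2\le\Gamma'\le1/(2\epsilon)$ and $\|\Gamma\|_1\le c_1$. Assume also that*
$$\begin{aligned}&\epsilon\le c_1\gamma\exp(-C_1n\|\Gamma\|_\infty^2)\ \text{ for some }\gamma\in(0,1/4]&&\text{if }\mathcal D=\mathcal D_{\rm NA},\\ &\epsilon\|\Gamma\|_1^2\le c_1n^{-a}&&\text{if }\mathcal D=\mathcal D_{\rm PA}.\end{aligned}\tag{2.10}$$
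*Put $\gamma=0$ if $\mathcal D\neq\mathcal D_{\rm NA}$. Then there is $\lambda\in[0,1/4]$, equal to $0$ in the NA case, such that $\mathcal D$ contains laws*
$$\mathbf P_\theta=\bigotimes_m\{(1-\eta_m(\theta))Q_{m0}+\eta_m(\theta)Q_{m1}\},\qquad-\epsilon\le\theta\le0,$$
*with underlying densities $f_\theta=1+\theta\Delta$, where $\Delta(x)=\Gamma'(x)+\lambda\,\mathrm{sign}(x-1/2)$. Moreover:*

*(a) $\eta_m(-\epsilon)=0$, $\ \epsilon/3\le\eta_m(0)\le2\epsilon$, and $0\le\eta_m'\le C$;*

*(b) $Q_{m0}$ and $Q_{m1}$ have marginal densities $q_{m0}\propto g_m(1-\epsilon\Delta)$ and $q_{m1}\propto g_m(1+\Delta)$, with $\chi^2(Q_{m0},q_{m0}^{\otimes n_m})\le C\gamma^2$ and $\chi^2(Q_{m1},q_{m1}^{\otimes n_m})\le C$.*

**Proof:** Drop the index $m$ from $g_m,q_{mu},Q_{mu},\eta_m$, and normalize $g$ so that $\int g=1$. Outside the NA case take $\lambda=C_2\|\Gamma\|_1$, with $C_2$ chosen below. For small $c_1$ we have $\lambda\le1/4$, and integration by parts shows that $\bar\Delta=\int g\Delta$ satisfies $|\bar\Delta|\le1/2$. The functions $1+\Delta$ and $f_\theta$ are positive densities, and $f_\theta\le2$. The identity
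$$\frac{g(1+\theta\Delta)}{1+\theta\bar\Delta}=g+\frac\theta{1+\theta\bar\Delta}\,g(\Delta-\bar\Delta)$$
shows that the biased version of $f_\theta$ is $(1-\eta)q_0+\eta q_1$, where
$$\eta(\theta)=\frac{(\theta+\epsilon)(1+\bar\Delta)}{(1+\epsilon)(1+\theta\bar\Delta)}.$$
This gives (a). Let $F_u$ be the distribution function of $q_u$. Then $F_1-F_0$ is a positive bounded multiple of $H(x)=\int_0^xg(\Delta-\bar\Delta)$.

*The classes $\mathcal D_{\rm PA}$ and $\mathcal D_{\rm all}$.* Take $Q_u=q_u^{\otimes n_m}$. The contribution of $\Gamma'$ to $H(x)$ is
$$g(x)\Gamma(x)-\int_0^xg'\Gamma+\int_0^xg\int_0^1g'\Gamma .$$
The first term is nonpositive. Because $\Gamma$ vanishes outside $[1/4,3/4]$, the other two together are at most $C\|\Gamma\|_1\min(x,1-x)$ in absolute value. The contribution of the sign function lies between $-2\lambda$ and $-c\lambda\min(x,1-x)$. For large $C_2$ we conclude that $F_1\le F_0$ and $\int(F_0-F_1)\le C\|\Gamma\|_1$.

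The stratum can be written as $Y_i=F_U^{-1}(X_i)$, with a Bernoulli variable $U$ and uniform variables $X_i$, all independent. This is nondecreasing in $(U,X_i)$, so the stratum is PA. For $i\ne j$, $Cov(Y_i,Y_j)\le C\epsilon\|\Gamma\|_1^2$. Under (2.10) this is at most $B(Bn)^{-a}$.

*The class $\mathcal D_{\rm NA}$.* Now $\|F_1-F_0\|_\infty\le C\|\Gamma\|_\infty$. Take $G\in\mathbf R^{n_m}$ as in Lemma 2.3 and put $s_u^2=1-\gamma_u/n_m$. Let $\Psi_u(w)$ be the point of $[1/4,3/4]$ nearest to $F_u^{-1}(\Phi(w/s_u))$. On $[1/4,3/4]$ both $F_u$ stay away from $0$ and $1$, so there
$$|s_1\Phi^{-1}(F_1)-s_0\Phi^{-1}(F_0)|\le C(\|\Gamma\|_\infty+1/n).$$
Thus Lemma 2.3 applies with $\delta^2\le C(n\|\Gamma\|_\infty^2+1)$, and by (2.10) the variables $\Psi_U(G_i)$ are NA.

Replace each value $1/4$ by an independent draw from the density proportional to $g$ on $[0,1/4]$. Do the same for the value $3/4$ and the interval $[3/4,1]$. The result is a nondecreasing function of $\Psi_U(G_i)$ and an independent uniform variable, so NA is preserved. Since $\Delta=0$ on both end intervals, the conditional law $Q_u$ given $U=u$ has marginals $q_u$.

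If $G/s_u$ were standard normal, this procedure would produce $q_u^{\otimes n_m}$. The covariance matrix of $G/s_u$ has eigenvalues $\nu_1=(1-\gamma_u)/s_u^2$ and $\nu_j=s_u^{-2}$ for $j\ge2$. By the data processing inequality,
$$1+\chi^2(Q_u,q_u^{\otimes n_m})\le\prod_j\{1-(\nu_j-1)^2\}^{-1/2}\le1+C\gamma_u^2 .$$
This gives (b). □

## 3 Main Results

To each class we attach numbers $d_1,d_2$ and $D=n\,d_2^{4/p}d_1^{1-2/p}$, as follows. Here $d_*=\min\{1,M/(Ln^a)\}^{1/4}$.

| Class | $d_1$ | $d_2$ | $D$ |
|---|---|---|---|
| $\mathcal D_{\rm all}$ | $1$ | $1$ | $n$ |
| $\mathcal D_{\rm NA}$ | $(L/n)^{1/2}$ | $(L/n)^{1/4}$ | $\sqrt{nL}$ |
| $\mathcal D_{\rm PA}$ | $d_*$ | $d_*$ | $n\,d_*^{1+2/p}$ |

We select the level by the comparison method of Goldenshluger and Lepski (2011), with the noise measured by the disagreement between strata. For $\tau\ge1$ put
$$\hat S_J=\Big\|\Big\{\sum_m(Z_{mJ}-W_m\hat f_J)^2\Big\}^{1/2}\Big\|_p,\qquad \hat\lambda_J=\frac{88\sqrt L\,\hat S_J}W+\Big(\frac{\tau2^J}N\Big)^{1/2},$$
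$$\hat A_J=\max_{j\ge J}\big(\|\hat f_j-\hat f_J\|_p-\hat\lambda_j-\hat\lambda_J\big)_+ .$$
Let $\hat J$ be the smallest minimizer of $\hat A_J+\hat\lambda_J$, and set $\hat f^{(\tau)}=\hat f_{\hat J}$. The estimator $\hat f^{(1)}$ uses no information about $B$, the smoothness, or the sign or strength of the dependence.

**Theorem 3.1** *Assume (2.1) and let $\mathcal D$ be one of the three classes. There is a constant $C_0$ such that, if $\tau\ge\max\{1,C_0LD(L/M)^{2/p}\}$, then for every $\mathbf P\in\mathcal D$*
$$\mathbf E\|\hat f^{(\tau)}-f\|_p^2\le C\min_J\Big\{\|f-P_Jf\|_p^2+L\,\mathbf E\|\hat f_J-P_Jf\|_p^2+\frac{\tau2^J}N\Big\}\le C(L+\tau)\rho(\mathbf P).$$

**Proof:** Let $S_J$ and $\beta_J$ be the quantities of Lemma 2.1 for the $\xi_{mJ}$, with $t=4L$.

*Step 1: the contribution of rare events.* Let $T_m(h)$ be the centred sum of $h$ over stratum $m$. For $v_q(h)\le1$ and a large constant $C$,
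$$\mathbf E(|T_m(h)|-Cnd_q)_+\le Cnd_qL/M. \tag{3.1}$$
This is trivial when $d_q=1$, because $|T_m(h)|\le Bn$. In the NA case, Lemma 2.2(i) gives $\mathbf P(|T_m(h)|>Cnd_q)\le8/N$, and $1/N\le d_qL/M$. In the PA case with $d_*<1$, we integrate Lemma 2.2(ii), using $v_2\le v_1$. This gives the bound $Cn^{1-a}d_*^{-3}=Cnd_*L/M$.

Let $b=\sum\mathbf E(\vartheta_m\xi_{mJ})$, where $0\le\vartheta_m\le1$ and $\sum\mathbf E\vartheta_m\le16L$. By (3.1),
$$\sum_m\mathbf E\,\vartheta_m|T_m(h_m)|\le CnLd_q\max_mv_q(h_m).$$
For $u\in V_J$ with $\|u\|_2=1$, we have $\int u\,\xi_{mJ}=T_m(h_m)$ with $h_m=(u-\int uf)/g_m$. By (2.2), $v_2(h_m)\le C2^{J/2}$. Also $\xi_{mJ}(x)=T_m(h_m)$ with $h_m=\{K_J(x,\cdot)-P_Jf(x)\}/g_m$. For this choice, $v_1(h_m)\le C2^J$ and $\mathbf E|h_m(Y_{mi})|\le C$. Since $b\in V_J$, we obtain
$$\|b\|_2^2\le Cn^2L^2d_2^22^J,\qquad \|b\|_\infty^2\le C\min(nLd_12^J,N)^2\le CnLd_12^JN .$$
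The inequality $\|b\|_p\le\|b\|_2^{2/p}\|b\|_\infty^{1-2/p}$ now yields
$$\beta_J^2\le C2^JN\cdot LD(L/M)^{2/p}. \tag{3.2}$$

*Step 2: the thresholds dominate the noise.* Put $e_J=\|\hat f_J-P_Jf\|_p$. Always $S_J\le CN^2$. Apply Lemma 2.1 at each level with $s=1,2,4,\dots$ up to this bound. By (2.3), outside an event of probability at most $CL^2N^{-4}$,
$$We_J\le44\sqrt L\,S_J+22\sqrt L+\beta_J\quad\text{for all }J .$$
Since $\xi_{mJ}=Z_{mJ}-W_m\hat f_J+W_m(\hat f_J-P_Jf)$, we also have
$$|S_J-\hat S_J|\le CM^{-1/2}We_J. \tag{3.3}$$
As $L/M\to0$, it follows that $We_J\le88\sqrt L\,\hat S_J+44\sqrt L+2\beta_J$. By (3.2) and the choice of $\tau$, we get $e_J\le\hat\lambda_J$ for all $J$.

*Step 3: the risk.* When these inequalities hold, $\hat A_J\le\max_{j\ge J}\|P_j(f-P_Jf)\|_p\le C\|f-P_Jf\|_p$. Whichever of $J$ and $\hat J$ is larger, the definitions give
$$\|\hat f_{\hat J}-\hat f_J\|_p\le\hat A_J+\hat\lambda_J+\hat A_{\hat J}+\hat\lambda_{\hat J}\le2(\hat A_J+\hat\lambda_J).$$
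Hence $\|\hat f^{(\tau)}-f\|_p\le C(\|f-P_Jf\|_p+\hat\lambda_J)$. The loss never exceeds $CN^2$, so the exceptional event adds at most $C/N$ to the risk.

With independent random signs $\varepsilon_m$, Minkowski's inequality in $L_{p/2}$ and symmetrization give
$$\mathbf ES_J^2\le\mathbf E\Big\|\sum\varepsilon_m\xi_{mJ}\Big\|_p^2\le4\,\mathbf E\Big\|\sum\xi_{mJ}\Big\|_p^2\le CN^2\mathbf Ee_J^2 .$$
By (3.3), $\mathbf E\hat\lambda_J^2\le C(L\,\mathbf Ee_J^2+\tau2^J/N)$. This proves the first inequality. The second holds because $e_J=\|P_J(\hat f_J-f)\|_p$ and $\|f-P_Jf\|_p$ are both at most $C\|\hat f_J-f\|_p$. □

We now show that no estimator does better, even by a logarithmic factor.

**Theorem 3.2** *Let $2\le p<\infty$ and $0<a<2$. For every design satisfying (2.1) and each of the three classes,*
$$\Pi(\mathcal D)\asymp L\{1+D\,(L/M)^{2/p}\}.$$

**Proof:** The upper bound is Theorem 3.1. For the lower bound we use two-point arguments of the constrained risk type introduced by Brown and Low (1996).

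Let $d\le1/4$ be a power of two, let $2^Jd\ge2$, and let $R\le1/(2d)$ be a positive integer. Take $R$ consecutive intervals of length $d$, starting at $1/4$. In each of them, set $\Gamma'=(2^Jd-1)/2$ on the last subinterval of length $2^{-J}$, and $\Gamma'=-1/2$ on the rest. Let $\Gamma$ vanish elsewhere. Then $\Gamma\le0$, the function $\Delta$ of Lemma 2.4 belongs to $V_J$, and
$$\|\Gamma\|_\infty\le d,\qquad\|\Gamma\|_1\le Rd^2,\qquad\|\Delta\|_p\ge\tfrac18\,2^Jd\,(R2^{-J})^{1/p}. \tag{3.4}$$
Since $f_0=\hat f_0\equiv1$, we have $\rho(\mathbf P_0)=1/N$. Fix an estimator $\tilde f$.

*Step 1: the term $LD(L/M)^{2/p}$.* Take $\epsilon=(\log M)/(8M)$. Choose $d\in(c_2d_1/2,\,c_2d_1]$ with $c_2$ small, and choose $J$ with $1/2<\epsilon2^Jd\le1$. In the NA case take $R=1/(2d)$ and $\gamma=M^{-2/3}$. In the other cases take $R=1$.

For small $c_2$ we have $\|\Gamma\|_1\le c_1$. We also have $C_1nd^2\le\frac16\log M$ in the NA case and $\epsilon d^4\le c_1n^{-a}$ in the PA case. So Lemma 2.4 applies. Since $cn^{-1/2}\le d\le1/4$, we have $\sqrt M\le2^J\le N$. By (3.4),
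$$\sigma:=\|f_0-f_{-\epsilon}\|_p\ge c(R\epsilon d)^{1/p}.$$

Let $\mathbf P^*$ be the law of independent observations with underlying density $f_{-\epsilon}$. As $f_{-\epsilon}\in V_J$, (2.4) gives $\rho(\mathbf P^*)\le C2^J/N$. By Lemma 2.4,
$$\chi^2(\mathbf P_{-\epsilon},\mathbf P^*)\le e^{CM\gamma^2}-1\to0,\qquad \mathbf P_0\ge(1-2\epsilon)^M\mathbf P_{-\epsilon}\ge e^{-4M\epsilon}\mathbf P_{-\epsilon}.$$
Consider the event $A=\{\|\tilde f-f_{-\epsilon}\|_p\le\sigma/2\}$. Either $\mathbf P^*(A)\le3/4$ or $\mathbf P_{-\epsilon}(A)\ge1/2$. Hence
$$\mathbf E^*\|\tilde f-f_{-\epsilon}\|_p^2\ge\sigma^2/16\qquad\text{or}\qquad\mathbf E_0\|\tilde f-f_0\|_p^2\ge\sigma^2e^{-4M\epsilon}/8. \tag{3.5}$$
Here $e^{4M\epsilon}=\sqrt M\le2^J$. So at $\mathbf P^*$ or at $\mathbf P_0$, the ratio of risk to oracle risk is at least
$$c\sigma^2N2^{-J}\ge cN\epsilon d(R\epsilon d)^{2/p}\asymp L\cdot nd(Rd)^{2/p}\cdot(L/M)^{2/p}.$$
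In all three cases $nd(Rd)^{2/p}\asymp D$.

*Step 2: the term $L$.* Now take $d\in(1/(2n),1/n]$, $2^J=2/d$ and $R=1/(2d)$. Let $\epsilon$ be a small constant, and let $\gamma=1/4$ in the NA case. Lemma 2.4 applies, with $|\Delta|\le1$ and $\|\Delta\|_p\ge c$.

Under $q_{mu}^{\otimes n_m}$, the number of observations in a dyadic interval of length $2^{-J}$ is binomial with bounded mean. By Lemma 2.4(b) and the Cauchy–Schwarz inequality, its $p$th moment is also bounded under $Q_{mu}$. Hence $\mathbf E_\theta|\xi_{mJ}(x)|^p\le Cn^p$. Rosenthal's inequality over the strata gives $\rho(\mathbf P_\theta)\le C/M$.

Take $\theta=-c_3\sqrt{L/M}$. Revealing which component each stratum came from can only increase the $\chi^2$ divergence. So Lemma 2.4(a) gives $1+\chi^2(\mathbf P_\theta,\mathbf P_0)\le(1+C\theta^2)^M\le n$ for small $c_3$. Let $A=\{\|\tilde f-f_\theta\|_p\le\|f_\theta-f_0\|_p/2\}$. If $\mathbf P_\theta(A)\le1/2$, the ratio at $\mathbf P_\theta$ is at least $cM\theta^2\ge cL$. Otherwise $\mathbf P_0(A)\ge\mathbf P_\theta(A)^2/n\ge1/(4n)$, and the ratio at $\mathbf P_0$ is at least $cN\theta^2/n\ge cL$. □

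**Corollary 3.1** *Assume (2.1) and let $M=\lfloor n^\kappa\rfloor$, with $\kappa>0$ fixed and $n\to\infty$. Define*
$$\kappa_{\rm all}=\frac p2,\qquad\kappa_{\rm NA}=\frac p4,\qquad\kappa_{\rm PA}=\begin{cases}p/2,&a\le p/2,\\[1mm] \dfrac{4p-a(p+2)}{6-p},&a>p/2,\end{cases}$$
*where $0<a<2$. If $\kappa$ exceeds the value for a class, then $\Pi\asymp\log N$, and $\hat f^{(1)}$ attains this order. If $\kappa$ is below that value, $\Pi$ grows at least like a positive power of $N$.*

**Proof:** Up to logarithms, $D(L/M)^{2/p}$ is a power of $n$. The exponents for the three classes are
$$1-\frac{2\kappa}p,\qquad\frac12-\frac{2\kappa}p,\qquad1-\frac{2\kappa}p-\frac{p+2}{4p}(a-\kappa)_+ .$$
Each is concave in $\kappa$, positive at $0$, and zero at the stated value. When it is negative, Theorem 3.1 allows $\tau=1$. □

The same transition occurs in an ordinary minimax problem, with no reference to an oracle.

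**Theorem 3.3** *Assume (2.1), and let $p=2$, $r\ge1$ and $M=\lfloor n^\kappa\rfloor$ with $n\to\infty$. Let $\mathcal A$ be the set of independent laws with $\mathrm{Lip}(f)\le1$. Let $\mathcal B$ be the set of laws in $\mathcal D_{\rm NA}$ with $\|f''\|_\infty\le1$. Over each of these sets separately, some $\hat f_J$ has maximal risk $O(N^{-2/3})$. Over $\mathcal A\cup\mathcal B$:*

*(i) if $\kappa>1/2$, then $\hat f^{(1)}$ has maximal risk $O(N^{-2/3}\log N)$;*

*(ii) if $\kappa<1/2$, then every estimator has maximal risk at least $c(MN)^{-1/2}$, which exceeds $N^{-2/3}$ by a power of $N$.*

**Proof:** On $\mathcal A$, (2.4) bounds the risk of $\hat f_J$ by $C(2^{-2J}+2^J/N)$. On $\mathcal B$, Lemma 2.2(i) with $q=1$ gives $\mathbf E\xi_{mJ}(x)^2\le Cn4^J$, so the risk is at most $C(2^{-4J}+4^J/N)$. Both bounds have minimum $O(N^{-2/3})$. Thus $\rho\le CN^{-2/3}$ on $\mathcal A\cup\mathcal B$, and (i) follows from Corollary 3.1.

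For (ii), let $w$ be a power of two with $w^2\asymp(M\sqrt n)^{-1}$. On $[1/4,3/4]$ put
$$\Gamma(x)=-c_4n^{-1/2}\sin^2\{\pi(x-1/4)/w\},$$
and take $\epsilon=1/M$ and $\gamma=M^{-2/3}$. Since $M\le\sqrt n$, we have $w\ge cn^{-1/2}$. For small $c_4$ it follows that $|\Gamma'|\le1/2$ and $\mathrm{Lip}(\epsilon\Gamma')\le1$. So Lemma 2.4 applies, with $\mathbf P_0\in\mathcal B$ and $\mathbf P^*\in\mathcal A$. The argument leading to (3.5) is unchanged. Now $M\epsilon=1$ and $\sigma^2\asymp\epsilon^2/(nw^2)\asymp(MN)^{-1/2}$. □

**Remark 1:** Theorem 3.3(ii) shows that (2.4) cannot hold with one constant for all NA laws, since otherwise $2^J\asymp N^{1/3}$ would serve both $\mathcal A$ and $\mathcal B$. A bound of that form is asserted in the proof of Theorem 3.2 of Doosti and Dewan (2010). It rests on comparing the variances of the two monotone parts of $\phi_{J,k}/g_m$ with the variance of their difference. The monotone parts are not localized, and their variances can be of order $2^J$. We have not used that result.

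**Remark 2:** Of the spaces $V_J$, the proof of Theorem 3.1 uses only their nesting and (2.2). It therefore also covers periodized, compactly supported $C^1$ wavelets. In that theorem the Lipschitz condition on $g_m$ can be weakened to $v_1(g_m)\le B$. No stationarity is needed. The laws used for the lower bounds depend on $n$ and are exchangeable within each stratum.

**Remark 3:** A PA law with covariance exponent $a\ge2$ belongs to $\mathcal D_{\rm PA}$ for every exponent below $2$. For $p=2$, the estimator $\hat f^{(1)}$ therefore pays at most a logarithmic price for every $\kappa>0$. We have not determined the exact price when $a\ge2$, or when $M$ grows more slowly than every power of $n$.
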